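# A short proof of coverage for conditioning based confidence intervals in stochastic variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Lamm and Lu construct confidence intervals for individual components of the solution to a stochastic variational inequality over a polyhedron, using one sample average approximation. They assume smoothness and second moment conditions, strong regularity and a nonsingular covariance matrix. Their main result is that the asymptotic coverage is at least $1-\alpha_1-\alpha_2$, where $\alpha_1$ bounds the limiting probability of missing a certain cone and $1-\alpha_2$ is the conditional level. This paper gives a short proof under the same assumptions, for the solution and its normal map counterpart at once. On each cell of the normal manifold the estimation error solves a linear equation exactly, and the interval's critical value is eventually bounded below by a constant. A union bound over the cells finishes the argument. We also derive their rule for choosing the cone from the same equation.

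**Mathematics Subject Classification** 90C33 · 90C15 · 62F25

## 1 Introduction

Optimality conditions and many equilibrium models can be written as variational inequalities; see [2]. When the defining function is an expectation, the problem is called a stochastic variational inequality (SVI). Let $S\subset\mathbb R^n$ be a polyhedral convex set, $O\subset\mathbb R^n$ an open set, $\xi$ a random vector with values in $\Xi$, and $F:O\times\Xi\to\mathbb R^n$ a measurable function. With $f_0(x)=E[F(x,\xi)]$, the SVI asks for $x\in S\cap O$ such that

$$0\in f_0(x)+\mathbf N_S(x), \tag{1}$$

where $\mathbf N_S(x)$ is the normal cone to $S$ at $x$. The sample average approximation (SAA) replaces $f_0$ by an average over $N$ observations. Our subject is the coverage of confidence intervals for components of a solution $x_0$ of (1), computed from one SAA solution.

### 1.1 Motivation and related work

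Without strict complementarity, SAA solutions need not be asymptotically normal. Their limit law is the image of a normal law under a piecewise linear map [3,8]. Confidence regions for this setting were obtained by Lu and Budhiraja [8] and by Lu [7]. Lamm, Lu and Budhiraja [5] obtained individual intervals by conditioning on the piece that contains the estimation error. Lamm and Lu [4] removed the exponential moment conditions of [5] by allowing that piece to be misidentified with a controlled probability. Later work of Lu and Liu [9] studies different intervals, built from skewed projections.

The main result of [4] is the coverage bound in its Theorems 1 and 2. The proof there, the only one known to us, is a reduction to earlier work. It introduces a random piecewise linear map, shows that this map converges, and obtains convergence of the associated critical values through [5, Lemma 3]. For the limiting probabilities it refers to the arguments for [5, Theorems 6 and 7]. Those arguments rest on the piecewise normal limit law of [8], which comes from a central limit theorem in a space of differentiable functions.

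### 1.2 Contributions

We prove Theorems 1 and 2 of [4] by one direct argument, which uses none of the limit results just listed. It rests on two simplifications.

First, we attach to each cell a random vector that equals the scaled error whenever the SAA solution lies in that cell. Each of these vectors is asymptotically *normal*, by the central limit theorem at the single point $x_0$. No piecewise linear map has to be estimated, and no rate of convergence has to be established beforehand.

Second, coverage requires only a lower bound on the critical value. A fixed threshold supplies one, so convergence of critical values is not needed.

From the SAA literature we take only the existence and consistency of the local SAA solution, which define the estimator in the theorem. The other tools are basic facts on polyhedral projections, the strong law of large numbers, the central limit theorem in $\mathbb R^n$, Slutsky's lemma and the portmanteau theorem.

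The theorems and intervals are due to Lamm and Lu, and several ingredients of our proof are also known. Conditioning on cones and summing over them comes from [5]; the same principle underlies selective inference [6]. Lu [7] exploited the fact that the true and SAA solutions eventually share a cell, and used the normal vectors $V_i$ that appear below. Mean value linearization and comparison with a fixed critical value are standard devices of asymptotic statistics (see [13]). The division of the error probability into two parts is reminiscent of [1].

Section 2 gives the assumptions and defines the intervals. Section 3 proves the coverage theorem and then, as a supplement, the cone selection result [4, Theorem 3]. Section 4 works through an example.

## 2 Background

Norms are Euclidean, $Z$ is a standard normal vector in $\mathbb R^n$, and $\Rightarrow$ denotes weak convergence. We write $(x)_j$ for a component of a vector, $(Q)_j$ for a row of a matrix, and $e_j$ for a coordinate vector. Interior, relative interior and boundary are denoted by int, ri and bd. We use the portmanteau theorem in the following form: if $X_N\Rightarrow X$ and $D$ is a Borel set with $\Pr(X\in\operatorname{bd}D)=0$, then $\Pr(X_N\in D)\to\Pr(X\in D)$.

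Let $\Pi_S$ be the Euclidean projector onto $S$ and $T_S(x)$ the tangent cone at $x$. The *normal map* of a function $f$ is
$$f^{\rm nor}_S(z)=f(\Pi_S(z))+z-\Pi_S(z).$$
Its zeros correspond to the solutions of the variational inequality through $x=\Pi_S(z)$ and $z=x-f(x)$. For a map $g$, the symbol $dg(z)$ denotes the directional derivative at $z$ as a function of the direction. We identify it with a matrix when it is linear.

The following assumptions are those of [4].

**Assumption 1** (a) $F(x,\xi)$ has a finite second moment for every $x\in O$.
(b) Almost surely, $F(\cdot,\xi)$ is continuously differentiable on $O$.
(c) Almost surely, $F(\cdot,\xi)$ and $d_xF(\cdot,\xi)$ are Lipschitz on $O$ with a constant $C(\xi)$, where $E[C(\xi)^2]<\infty$.

Since $\|d_xF(x,\xi)\|\le C(\xi)$, dominated convergence gives $df_0(x)=E[d_xF(x,\xi)]$.

**Assumption 2** The point $x_0$ solves (1). With $z_0=x_0-f_0(x_0)$, $L=df_0(x_0)$ and $K_0=T_S(x_0)\cap\{z_0-x_0\}^\perp$, the normal map $L^{\rm nor}_{K_0}$ is a homeomorphism of $\mathbb R^n$.

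Assumption 2 is equivalent to strong regularity and does not require strict complementarity.

Let $\xi^1,\xi^2,\dots$ be independent copies of $\xi$, and put $f_N(x)=N^{-1}\sum_{k=1}^NF(x,\xi^k)$. Under Assumptions 1 and 2, almost surely, $f^{\rm nor}_{N,S}$ has for all large $N$ a unique zero $z_N$ in a fixed neighborhood of $z_0$, and $z_N\to z_0$. This is the consistency part of [8, Theorem 7]. With $x_N=\Pi_S(z_N)$ we have $x_N\to x_0$ and

$$f_N(x_N)+z_N-x_N=0=f_0(x_0)+z_0-x_0. \tag{2}$$

Let $\Sigma_0$ be the covariance matrix of $F(x_0,\xi)$, and $\Sigma_N$ the sample covariance matrix of $F(x_N,\xi^1),\dots,F(x_N,\xi^N)$. All choices made from the sample are understood to be measurable. A quantity that is undefined on an event of vanishing probability may be given any value there.

Next we recall the geometry of $\Pi_S$; see [11] and [12, Section 2.4]. The *$n$-cells* of the normal manifold of $S$ are the sets $G+\mathbf N_S(x)$, where $G$ is a nonempty face of $S$ and $x\in\operatorname{ri}G$. They are finitely many $n$-dimensional polyhedra with disjoint interiors. They cover $\mathbb R^n$, and $\Pi_S$ is affine on each of them. Their nonempty faces are called *cells*, and two cells that meet do so in a common face.

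Let $P_1,\dots,P_l$ be the $n$-cells containing $z_0$, and let $K_i=\operatorname{cone}(P_i-z_0)$. Define matrices $Q_i$ by

$$\Pi_S(z)-x_0=Q_i(z-z_0)\qquad\text{for } z\in P_i. \tag{3}$$

Fix an open ball $U$ centered at $z_0$, small enough that every cell meeting $U$ contains $z_0$ and

$$U\cap P_i=U\cap(z_0+K_i),\qquad i=1,\dots,l. \tag{4}$$

Because $d\Pi_S(z_0)=\Pi_{K_0}$ [10, Corollary 4.5], the map $L^{\rm nor}_{K_0}=df^{\rm nor}_{0,S}(z_0)$ agrees on $K_i$ with the linear selection function
$$M_i=LQ_i+I-Q_i.$$
By (4), the cones $K_1,\dots,K_l$ have nonempty, disjoint interiors. The injectivity in Assumption 2 therefore shows that

$$\text{each } M_i \text{ is invertible, and the sets } M_i(\operatorname{int}K_i) \text{ are pairwise disjoint.} \tag{5}$$

It remains to define the intervals. Let $\hat P_N$ be an $n$-cell containing $z_N$. Once $z_N\in U$, it is one of $P_1,\dots,P_l$, and we call its index $i(z_N)$. The method of [4] uses a sample-dependent finite family $\mathscr K_N$ of $n$-dimensional polyhedral convex cones such that

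$$\liminf_{N\to\infty}\Pr\big(K_{i(z_N)}\in\mathscr K_N\big)\ge1-\alpha_1. \tag{6}$$

For $\alpha_2\in(0,1)$, a family of cones $\mathscr K$, a row vector $q$ and an $n\times n$ matrix $B$, define the critical value

$$c(\mathscr K,q,B)=\inf\Big\{t\ge0\ \Big|\ \Pr(BZ\in K,\ |qBZ|>t)\le\alpha_2\Pr(BZ\in K)\ \text{ for all }K\in\mathscr K\Big\}. \tag{7}$$

These probabilities refer to $Z$ alone, with the arguments of $c$ held fixed. Taking complements within each cone shows that, for invertible $M$, the two functions used in [4] are
$$\tilde\eta_j^{\alpha_2}(\mathscr K,M)=c(\mathscr K,e_j^T,M^{-1}),\qquad \tilde h_j^{\alpha_2}(\mathscr K,Q,M)=c(\mathscr K,(Q)_j,M^{-1}).$$

## 3 A new proof of coverage for individual confidence intervals

Section 3.1 derives the linear equation for the error, and Sect. 3.2 deduces the coverage theorem. Section 3.3 concerns the choice of $\mathscr K_N$ and is not needed for that theorem.

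### 3.1 A linear equation for each selection function

Define
$$Y_N=\sqrt N\big(f_0(x_0)-f_N(x_0)\big),\qquad \bar L_N=\int_0^1df_N\big(x_0+s(x_N-x_0)\big)\,ds.$$
By the central limit theorem, $Y_N\Rightarrow Y:=\Sigma_0^{1/2}Z$. For every $i=1,\dots,l$, whether or not $P_i$ contains $z_N$, put

$$M_{N,i}=df_N(x_N)Q_i+I-Q_i,\qquad \bar M_{N,i}=\bar L_NQ_i+I-Q_i,\qquad V_{N,i}=\bar M_{N,i}^{-1}Y_N. \tag{8}$$

**Lemma 1** *Let Assumptions 1 and 2 hold. Then $\Sigma_N\to\Sigma_0$, $M_{N,i}\to M_i$ and $\bar M_{N,i}\to M_i$ almost surely, and $V_{N,i}\Rightarrow V_i:=M_i^{-1}Y$. Moreover, almost surely for all large $N$,*

$$z_N\in P_i\quad\text{implies}\quad \sqrt N(z_N-z_0)=V_{N,i}\ \text{ and }\ \sqrt N(x_N-x_0)=Q_iV_{N,i}. \tag{9}$$

*Proof* By the strong law, almost surely $df_N(x_0)\to L$ and $C_N=\big(N^{-1}\sum_kC(\xi^k)^2\big)^{1/2}$ stays bounded. Assumption 1(c) gives, for $x\in O$,
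$$\|df_N(x)-df_N(x_0)\|\le C_N\|x-x_0\|,\qquad \frac1N\sum_{k=1}^N\|F(x,\xi^k)-F(x_0,\xi^k)\|^2\le C_N^2\|x-x_0\|^2.$$
Since $x_N\to x_0$, the first bound shows that $df_N(x_N)$ and $\bar L_N$ tend to $L$. Hence $M_{N,i}$ and $\bar M_{N,i}$ tend to the invertible matrix $M_i$, and Slutsky's lemma gives $V_{N,i}\Rightarrow V_i$. By the second bound and the Cauchy–Schwarz inequality, the first and second sample moments of $F(x_N,\xi^k)$ have the same limits as those of $F(x_0,\xi^k)$. Thus $\Sigma_N\to\Sigma_0$.

For large $N$ the segment from $x_0$ to $x_N$ lies in $O$, so $f_N(x_N)=f_N(x_0)+\bar L_N(x_N-x_0)$. Substitution in (2) yields
$$(\bar L_N-I)(x_N-x_0)+(z_N-z_0)=Y_N/\sqrt N.$$
If $z_N\in P_i$, then $x_N-x_0=Q_i(z_N-z_0)$ by (3), and the left side equals $\bar M_{N,i}(z_N-z_0)$. This proves (9). □

### 3.2 Limiting coverage probabilities

The next statement combines Theorems 1 and 2 of [4].

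**Theorem 1** *Let Assumptions 1 and 2 hold, and let $\Sigma_0$ be nonsingular. Suppose that $\mathscr K_N$ satisfies (6) with $\alpha_1\in[0,1]$. Then, for each $j=1,\dots,n$ and $\alpha_2\in(0,1)$,*

$$\liminf_{N\to\infty}\Pr\Big(\sqrt N|(z_N-z_0)_j|\le\tilde\eta_j^{\alpha_2}\big(\mathscr K_N,\Sigma_N^{-1/2}df^{\rm nor}_{N,S}(z_N)\big)\Big)\ge1-\alpha_1-\alpha_2 \tag{10}$$

*and*

$$\liminf_{N\to\infty}\Pr\Big(\sqrt N|(x_N-x_0)_j|\le\tilde h_j^{\alpha_2}\big(\mathscr K_N,d\Pi_S(z_N),\Sigma_N^{-1/2}df^{\rm nor}_{N,S}(z_N)\big)\Big)\ge1-\alpha_1-\alpha_2. \tag{11}$$

*Proof* Write either event as $\{T_N\le c_N\}$. Put $q_i=e_j^T$ in the case of (10), and $q_i=(Q_i)_j$ in the case of (11). By Lemma 1,
$$B_{N,i}:=M_{N,i}^{-1}\Sigma_N^{1/2}\ \longrightarrow\ B_i:=M_i^{-1}\Sigma_0^{1/2}\quad\text{almost surely.}$$
The vector $V_i=B_iZ$ has a positive density, so $p_i:=\Pr(V_i\in K_i)>0$ and $\Pr(V_i\in\operatorname{bd}K_i)=0$. By (5),

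$$\sum_{i=1}^lp_i=\sum_{i=1}^l\Pr\big(Y\in M_i(\operatorname{int}K_i)\big)\le1. \tag{12}$$

The portmanteau theorem gives $\Pr(V_{N,i}\in\operatorname{bd}K_i)\to0$ for each $i$. By (9) and (4), with probability tending to one, $z_N$ therefore lies in $\operatorname{int}P_i$ for $i=i(z_N)$. There $d\Pi_S(z_N)=Q_i$ and $df^{\rm nor}_{N,S}(z_N)=M_{N,i}$. So, with probability tending to one, $c_N$ is well defined and

$$V_{N,i}\in K_i,\qquad T_N=|q_iV_{N,i}|,\qquad c_N=c(\mathscr K_N,q_i,B_{N,i})\qquad\text{for } i=i(z_N). \tag{13}$$

Fix $\beta\in(\alpha_2,1)$ and let $J=\{i\mid q_i\ne0\}$. For $i\in J$, the function $t\mapsto\Pr(V_i\in K_i,\ |q_iV_i|>t)$ decreases continuously from $p_i$ to $0$ on $[0,\infty)$. Choose $t_i\ge0$ such that
$$D_i=\{v\in K_i\mid |q_iv|>t_i\}\qquad\text{satisfies}\qquad\Pr(V_i\in D_i)=\beta p_i.$$
The boundary of $D_i$ lies in $\operatorname{bd}K_i\cup\{v\mid|q_iv|=t_i\}$, so $\Pr(V_i\in\operatorname{bd}D_i)=0$. As a deterministic matrix $B$ tends to $B_i$ we have $BZ\Rightarrow V_i$, and hence
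$$\Pr(BZ\in D_i)-\alpha_2\Pr(BZ\in K_i)\ \longrightarrow\ (\beta-\alpha_2)p_i>0.$$
Thus, for $B$ near $B_i$, the inequality in (7) with $K=K_i$ and $q=q_i$ fails at $t=t_i$, and so at every $t\le t_i$. It follows that almost surely, for all large $N$ and all $i\in J$,

$$K_i\in\mathscr K_N\quad\text{implies}\quad c(\mathscr K_N,q_i,B_{N,i})\ge t_i. \tag{14}$$

Now suppose that (13) and (14) hold, that $K_{i(z_N)}\in\mathscr K_N$, and that $T_N>c_N$. Since $c_N\ge0$, the index $i=i(z_N)$ belongs to $J$. Then $|q_iV_{N,i}|>c_N\ge t_i$, so $V_{N,i}\in D_i$. Consequently
$$\Pr(T_N>c_N)\le\Pr\big(K_{i(z_N)}\notin\mathscr K_N\big)+\sum_{i\in J}\Pr(V_{N,i}\in D_i)+o(1).$$
The $i$th summand tends to $\beta p_i$ by the portmanteau theorem. Using (6) and then letting $\beta\downarrow\alpha_2$, we obtain

$$\limsup_{N\to\infty}\Pr(T_N>c_N)\le\alpha_1+\alpha_2\sum_{i\in J}p_i. \tag{15}$$

By (12), the right side is at most $\alpha_1+\alpha_2$. □

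The proof extends to singular $\Sigma_0$ under the conditions

$$\Pr(V_i\in\operatorname{bd}K_i)=0\ \text{ for all } i,\qquad \Pr(q_iV_i=0)=0\ \text{ for all } i\in J. \tag{16}$$

In that case the critical values are computed from (7) with $B=df^{\rm nor}_{N,S}(z_N)^{-1}\Sigma_N^{1/2}$. For $i\in J$, the centered normal variable $q_iV_i$ has no atoms by (16), so every boundary used above still has probability zero. The only new possibility is $p_i=0$. For such an index take $t_i=0$; then $\Pr(V_i\in D_i)=0=\beta p_i$, and (14) is trivial. For (10), the conditions (16) are the alternative hypotheses listed after [4, Theorem 1].

### 3.3 Identification of the cone

Lamm and Lu satisfy (6) with a single cone, chosen with the help of a confidence region from [7]. Here $\Sigma_0$ may be singular, and (16) is not assumed. The region is defined in terms of the smallest positive eigenvalue $\rho$ of $\Sigma_0$, which presupposes $\Sigma_0\ne0$.

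Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\Sigma_N$, with orthonormal eigenvectors $u_1,\dots,u_n$. Let $r_N$ count the eigenvalues that are at least $\rho/2$. Write $\chi^2_r(\alpha)$ for the $1-\alpha$ quantile of the $\chi^2$ law with $r$ degrees of freedom. For $\varepsilon>0$, set
$$E_N=\Big\{w\ \Big|\ \sum_{k\le r_N}\frac{(u_k^Tw)^2}{\lambda_k}\le\chi^2_{r_N}(\alpha_1),\quad |u_k^Tw|\le\varepsilon\ \text{ for }k>r_N\Big\},$$
$$R_{N,\varepsilon}=\big\{z\ \big|\ \sqrt N\,df^{\rm nor}_{N,S}(z_N)(z-z_N)\in E_N\big\}.$$

The following is [4, Theorem 3]. The first paragraph of its proof recovers Lu's coverage result [7] from Lemma 1. The second replaces the bounding box computation of [4, Proposition 1], and the third follows the geometric argument of [4].

**Theorem 2** *Let Assumptions 1 and 2 hold with $\Sigma_0\neq0$, and fix $\alpha_1\in(0,1)$ and $\varepsilon>0$. Among the cells that meet both $R_{N,\varepsilon}$ and $\hat P_N$, choose one of least dimension, and let $\tilde z_N$ lie in its relative interior. Then $\mathscr K_N=\{\operatorname{cone}(\hat P_N-\tilde z_N)\}$ satisfies (6).*

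*Proof* For large $N$ and $i=i(z_N)$, the segment from $z_N$ to $z_0$ lies in $P_i$. Hence (9) gives
$$W_N:=\sqrt N\,df^{\rm nor}_{N,S}(z_N)(z_0-z_N)=-M_{N,i}\bar M_{N,i}^{-1}Y_N.$$
Each of the $l$ matrices $M_{N,i}\bar M_{N,i}^{-1}$ tends to $I$, so $W_N\Rightarrow-Y$. Since $\Sigma_N\to\Sigma_0$ and $\rho/2$ separates the positive eigenvalues of $\Sigma_0$ from zero, almost surely $r_N$ eventually equals $r=\operatorname{rank}\Sigma_0$. For the same reason $\sum_{k\le r_N}\lambda_k^{-1}u_ku_k^T$ tends to the pseudoinverse $\Sigma_0^+$, and $\sum_{k>r_N}u_ku_k^T$ tends to the orthogonal projector onto $\ker\Sigma_0$. Therefore
$$\sum_{k\le r_N}\frac{(u_k^TW_N)^2}{\lambda_k}\Rightarrow Y^T\Sigma_0^+Y\sim\chi_r^2,\qquad \sum_{k>r_N}(u_k^TW_N)^2\Rightarrow0.$$
Thus $\Pr(z_0\in R_{N,\varepsilon})=\Pr(W_N\in E_N)\to1-\alpha_1$.

When $z_N\in U$, each value $df^{\rm nor}_{N,S}(z_N)(h)$ equals $M_{N,i}h$ for some $i$. So for large $N$,
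$$R_{N,\varepsilon}\subset z_N+N^{-1/2}\bigcup_{i=1}^lM_{N,i}^{-1}E_N.$$
Almost surely the matrices $M_{N,i}^{-1}$ converge and the sets $E_N$ eventually lie in a fixed ball. Hence $R_{N,\varepsilon}\subset U$ for all large $N$, and $\Pr(z_0\in R_{N,\varepsilon}\subset U)\to1-\alpha_1$.

Suppose that $z_0\in R_{N,\varepsilon}\subset U$, and let $G_0$ be the cell with $z_0\in\operatorname{ri}G_0$. This cell meets both $R_{N,\varepsilon}$ and $\hat P_N$ at $z_0$. Any other cell meeting $R_{N,\varepsilon}$ contains $z_0$, so it has $G_0$ as a proper face and is of larger dimension. The rule therefore selects $G_0$. The points $\tilde z_N$ and $z_0$ then lie in the relative interior of the same face of $\hat P_N$, so the same constraints of $\hat P_N$ are active at both. It follows that $\operatorname{cone}(\hat P_N-\tilde z_N)=\operatorname{cone}(\hat P_N-z_0)=K_{i(z_N)}$. □

## 4 An example

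We compute the weights in (15) for the two-dimensional example of [4, Section 3.3], in which
$$S=\mathbb R^2_+,\qquad x_0=z_0=0,\qquad L=\begin{bmatrix}1&1/2\\1&2\end{bmatrix},\qquad\Sigma_0=\tfrac13I.$$
The cones $K_i$ are the four quadrants. Since $Y$ is rotation invariant, $p_i$ is the angle of $M_iK_i$ divided by $2\pi$. The table lists these weights, with $\theta=\arctan4$, and the rows $q_i=(Q_i)_1$ used for the component $(x_0)_1$.

| $K_i$ | Generators of $M_iK_i$ | $p_i$ | $(Q_i)_1$ |
|---|---|---|---|
| $\mathbb R_+\times\mathbb R_+$ | $(1,1),\ (1/2,2)$ | $\theta/(2\pi)-1/8$ | $(1,0)$ |
| $\mathbb R_-\times\mathbb R_+$ | $(-1,0),\ (1/2,2)$ | $1/2-\theta/(2\pi)$ | $(0,0)$ |
| $\mathbb R_-\times\mathbb R_-$ | $(-1,0),\ (0,-1)$ | $1/4$ | $(0,0)$ |
| $\mathbb R_+\times\mathbb R_-$ | $(1,1),\ (0,-1)$ | $3/8$ | $(1,0)$ |

The weights sum to one, in agreement with (12). On the two middle quadrants $(x_N)_1=(x_0)_1$, so the interval cannot miss; this source of conservatism was noted in [5]. The other two quadrants give $\sum_{i\in J}p_i=1/4+\theta/(2\pi)<0.462$. With $\alpha_1=\alpha_2=0.025$ and any $\mathscr K_N$ satisfying (6), the bound (15) shows that the nominal 95% interval for $(x_0)_1$ has asymptotic coverage at least 96.3%.
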